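\documentclass[envcountsame]{llncs}

\usepackage{times}
\usepackage{amsmath, amssymb}

\newcommand{\an}[1]{\langle #1 \rangle}
\newcommand{\SE}{\textsf{SE}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\pint}{\mathcal{I}}
\newcommand{\seint}{\mathcal{I}^{\mathsf{SE}}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\modse}[1]{\mathsf{mod}_{\mathsf{SE}}(#1)}
\newcommand{\synt}[1]{\mathsf{rule}(#1)}
\newcommand{\can}[1]{\mathsf{can}(#1)}
\newcommand{\lpnot}{{\sim}}

\newenvironment{restate}[2]
  {\par\medskip\noindent\textbf{#1~\ref{#2}.}\itshape}{\par}

\begin{document}

\title{A Direct Route from \SE-Models Back to Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Over a finite set of atoms, Slota and Leite characterised the sets of
\SE-interpretations that a single rule can represent, both by an induced rule
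and by a pair of convex sublattices. Their proof rewrites every rule into a
canonical form and then recovers the four components of that form from its
\SE-models.

We give a short, self-contained proof of the full characterisation that needs
neither step. It compares an arbitrary rule directly with the rule induced by
its \SE-models, using one observation about the positive head. The existence,
uniqueness and reconstruction of canonical rules then follow as consequences.
\end{abstract}

\section{Motivation}

In this paper we give a simpler proof of the theorem of Slota and Leite
\cite[Theorem~17]{Slota2011} that determines which sets of
\SE-interpretations are representable by one rule.

Two programs are strongly equivalent \cite{Lifschitz2001} exactly when they
have the same \SE-models \cite{Turner2003}. These models forget how a program
is divided into rules, which matters when it is updated. Slota and Leite
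therefore proposed to keep one set of models for each rule, an idea that they
later developed into a framework for updates \cite{Slota2017}. Their theorem
says which sets $\mcS$ can occur in this way. One criterion is that all members
of $\mcS$ satisfy an explicitly defined rule, $\synt{\mcS}$. The other
describes the complement of $\mcS$ by two convex sublattices.

The only earlier proof that we know is the original one, and most of its work
goes into the first criterion. Rewriting lemmas, related to results of
\cite{Inoue1998,Inoue2004,Cabalar2007}, show that each rule is equivalent to a
\emph{canonical} one. Four further lemmas recover the positive and negative
head and body of a canonical rule from its models. Finally, induced rules are
shown to be canonical and to have a minimality property.

The criterion, however, asks only that a rule and the rule induced by its
models have the same models. It does not require us to know the induced rule
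exactly. For three of its components, inclusions are enough, and these can be
read off the definition once the positive head is understood. The positive head
is handled by adding one atom to a countermodel. On this basis, we:
\begin{itemize}
  \item prove the first criterion without normal forms or rewriting;
  \item obtain the second by writing the definition of an \SE-model in terms of
    intervals;
  \item deduce the theorems of \cite{Slota2011} on canonical rules by one
    further computation.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation, Sect.~\ref{sec:main} presents the
argument, and Sect.~\ref{sec:discussion} relates it to earlier work. The proofs
are in Appendix~\ref{app:proofs}, and none of them depends on a cited result.
Statement numbers for \cite{Slota2011} refer to its extended version.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of \cite{Slota2011}. Fix a finite, nonempty set $\lang$
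of atoms. Its subsets are \emph{interpretations}, and they form the lattice
$\an{\pint, \subseteq}$. For $X, Y \in \pint$, the \emph{interval} $[X, Y]$ is
the possibly empty set $\{Z \mid X \subseteq Z \subseteq Y\}$. A \emph{convex
sublattice} is a subset of $\pint$ that is closed under binary unions and
intersections and includes $[X, Y]$ whenever it contains $X$ and $Y$. We allow
it to be empty, but the proof also covers the opposite convention.

A \emph{rule} $r$ is given by four arbitrary sets of atoms: its positive and
negative head $H_r^+, H_r^-$ and its positive and negative body $B_r^+,
B_r^-$. With $\lpnot$ for default negation, it is written
\[
  H_r^+; \lpnot H_r^- \leftarrow B_r^+, \lpnot B_r^- .
\]
We write $\varepsilon$ for the rule $p_\varepsilon \leftarrow p_\varepsilon$,
where $p_\varepsilon$ is a fixed atom.

\paragraph{\textsf{C}-Models.}
An interpretation $J$ is a classical model, or \emph{\textsf{C}-model}, of $r$
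unless it includes $H_r^- \cup B_r^+$ and is disjoint from $H_r^+ \cup B_r^-$.

\paragraph{\SE-Models.}
The \emph{reduct} $r^J$ is $H_r^+ \leftarrow B_r^+$ if $J$ includes $H_r^-$ and
is disjoint from $B_r^-$, and is $\varepsilon$ otherwise. The set $\seint$ of
\emph{\SE-interpretations} consists of the pairs $\an{I, J}$ with $I \subseteq
J \subseteq \lang$. Such a pair is an \emph{\SE-model} of $r$ when $J$ and $I$
are \textsf{C}-models of $r$ and $r^J$, respectively. Otherwise it is a
\emph{countermodel}. We write $\modse{r}$ for the set of \SE-models of $r$, so
that $\modse{\varepsilon} = \seint$. Sets of the form $\modse{r}$ are
\emph{rule-representable}, and rules with equal sets of \SE-models are
\emph{\SE-equivalent}.

\section{Rules and their Countermodels}
\label{sec:main}

We first describe countermodels in a form that matches the definition of the
induced rule. We then prove the characterisation, and only afterwards turn to
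canonical rules.

\subsection{Countermodels and Induced Rules}

The positive and the negative components of a rule $r$ each determine an
interval:
\[
  L_1(r) = [B_r^+, \lang \setminus H_r^+] , \qquad
  L_2(r) = [H_r^-, \lang \setminus B_r^-] .
\]

\begin{lemma}[Reformulation of Lemma 8 in \cite{Slota2011}, which goes back to
  \cite{Cabalar2007}]
  \label{lem:counter}
  An \SE-interpretation $\an{I, J}$ is a countermodel of a rule $r$ if and only
  if
  \begin{equation} \label{eq:intervals}
    J \in L_2(r) \quad \text{and} \quad
    \bigl( I \in L_1(r) \text{ or } J \in L_1(r) \bigr) .
  \end{equation}
  This is in turn equivalent to the conjunction of:
  \begin{itemize}
    \item[\upshape(a)] $J \cap B_r^- = \emptyset$;
    \item[\upshape(b)] $I \cap H_r^+ = \emptyset$;
    \item[\upshape(c)] $H_r^- \cup B_r^+ \subseteq J$;
    \item[\upshape(d)] if $J \cap H_r^+ \neq \emptyset$, then
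      $B_r^+ \subseteq I$.
  \end{itemize}
\end{lemma}
\begin{proof}
  See Appendix~\ref{app:proofs}. \qed
\end{proof}

The induced rule collects the atoms that obey conditions of this kind
throughout the complement of $\mcS$. The following is Definition~11 of
\cite{Slota2011}, with each clause stated in contrapositive form.

\begin{definition}[Induced Rule] \label{def:induced}
  Let $\mcS \subseteq \seint$ and $\mcC = \seint \setminus \mcS$. If $\mcC$ is
  empty, put $\synt{\mcS} = \varepsilon$. Otherwise $\synt{\mcS}$ is the rule
  $s$ such that, for each atom $p$:
  \begin{itemize}
    \item $p \in B_s^-$ iff every $\an{I, J} \in \mcC$ has $p \notin J$;
    \item $p \in H_s^+$ iff $p \notin B_s^-$ and every $\an{I, J} \in \mcC$ has
      $p \notin I$;
    \item $p \in B_s^+$ iff every $\an{I, J} \in \mcC$ has $p \in J$, and has
      $p \in I$ if $J \cap H_s^+ \neq \emptyset$;
    \item $p \in H_s^-$ iff $p \notin B_s^+$ and every $\an{I, J} \in \mcC$ has
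      $p \in J$.
  \end{itemize}
\end{definition}

By construction, each member of $\mcC$ satisfies (a)--(d) for $s$ and is thus a
countermodel of $s$. Hence, for every $\mcS \subseteq \seint$,
\begin{equation} \label{eq:sound}
  \modse{\synt{\mcS}} \subseteq \mcS .
\end{equation}

\subsection{Representability by a Single Rule}

We need the reverse inclusion when $\mcS = \modse{r}$. The key observation is
that \emph{among conditions \textup{(a)--(d)}, only \textup{(b)} can be broken
by enlarging $I$}. So if $\an{I, J}$ is a countermodel, then the atoms of $J$
that cannot be added to $I$ are exactly those in the positive head. This holds
however redundantly the rule is written.

\begin{lemma} \label{lem:compare}
  Let $r$ be a rule that has a countermodel, and let $s = \synt{\modse{r}}$.
  Then $H_s^+ = H_r^+ \setminus B_s^-$, and
  \begin{equation} \label{eq:inclusions}
    B_r^- \subseteq B_s^- , \qquad
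    H_r^- \cup B_r^+ \subseteq H_s^- \cup B_s^+ , \qquad
    B_r^+ \subseteq B_s^+ .
  \end{equation}
\end{lemma}
\begin{proof}
  See Appendix~\ref{app:proofs}. \qed
\end{proof}

Consequently, conditions (a)--(d) for $s$ imply those for $r$, which gives the
first criterion. The second criterion is a restatement of \eqref{eq:intervals}.

\begin{theorem}[Theorem 17 in \cite{Slota2011}] \label{thm:main}
  For every $\mcS \subseteq \seint$, these statements are equivalent:
  \begin{enumerate}
    \item $\mcS$ is rule-representable.
    \item $\mcS \subseteq \modse{\synt{\mcS}}$.
    \item For some convex sublattices $L_1, L_2$ of $\an{\pint, \subseteq}$,
      the set $\seint \setminus \mcS$ equals
      \[
        \{ \an{I, J} \in \seint \mid I \in L_1,\ J \in L_2 \} \cup
        \{ \an{I, J} \in \seint \mid J \in L_1 \cap L_2 \} .
      \]
  \end{enumerate}
\end{theorem}
\begin{proof}
  See Appendix~\ref{app:proofs}. \qed
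\end{proof}

\subsection{Recovering Canonical Rules}

Canonical rules have played no part so far. We now derive the results about
them on which the original proof rests.

\begin{definition}[Canonical Rules, cf.\ Definitions 5 and 6 in
  \cite{Slota2011}]
  \label{def:canonical}
  The \emph{canonical} rules are $\varepsilon$ and those rules $r$ for which
  $H_r^+ \cup H_r^-$, $B_r^+$, $B_r^-$ are pairwise disjoint and $H_r^+ =
  \emptyset$ implies $H_r^- = \emptyset$.

  For any rule $r$, put $\can{r} = \varepsilon$ if $H_r^+$ meets $B_r^+$ or
  $B_r^-$ meets $H_r^- \cup B_r^+$. Otherwise put
  \[
    \can{r} =
    \begin{cases}
      {} \leftarrow (H_r^- \cup B_r^+), \lpnot B_r^-
        & \text{if } H_r^+ \subseteq B_r^- , \\
      (H_r^+ \setminus B_r^-); \lpnot (H_r^- \setminus B_r^+)
        \leftarrow B_r^+, \lpnot B_r^-
        & \text{if } H_r^+ \nsubseteq B_r^- .
    \end{cases}
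  \]
\end{definition}

By inspection, $\can{r}$ is canonical, and it equals $r$ when $r$ is canonical.
We do not have to check that this transformation preserves \SE-models. It is
enough to identify it with the induced rule.

\begin{theorem}[Corollary 13 in \cite{Slota2011}] \label{thm:canonical}
  The rules $\synt{\modse{r}}$ and $\can{r}$ coincide for every rule $r$.
\end{theorem}
\begin{proof}
  See Appendix~\ref{app:proofs}. \qed
\end{proof}

\begin{corollary}[Theorems 7 and 12 and Corollary 15 in \cite{Slota2011}]
  Each canonical rule is induced by its own set of \SE-models. For each rule
  $r$, the rule $\can{r}$ is the unique canonical rule \SE-equivalent to $r$.
\end{corollary}
\begin{proof}
  The first claim follows from Theorem~\ref{thm:canonical} and implies
  uniqueness. By Theorem~\ref{thm:main} and \eqref{eq:sound}, $r$ is
  \SE-equivalent to $\synt{\modse{r}} = \can{r}$. \qed
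\end{proof}

\section{Discussion}
\label{sec:discussion}

The theorems above, and the notions of induced and canonical rule, are due to
Slota and Leite. Our contribution is the route through Lemma~\ref{lem:compare}.
In the proof of Theorem~\ref{thm:main}, it replaces the rewriting lemmas, the
normal form theorem, the four reconstruction lemmas and the reconstruction
theorem. The proof that induced rules are canonical is also no longer needed.

Several ingredients are inherited. The description of countermodels comes from
Cabalar, Pearce and Valverde \cite{Cabalar2007}. Inclusion \eqref{eq:sound} is
the substance of Lemma~16 in \cite{Slota2011}. The correspondence between rules
and pairs of intervals is used there to pass from lattices to rules, and we use
it in both directions. The two extreme countermodels in the proof of
Theorem~\ref{thm:canonical} also occur there. Finally, passing from inclusions
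between components to entailment between rules is a familiar subsumption
argument; see \cite{Cabalar2007} and, for rules without negation in the head,
Lin and Chen \cite[Theorem~6]{Lin2007}. Lemma~\ref{lem:compare} shows that this
argument applies to any non-tautological rule and the rule induced by its
models.

Finiteness of $\lang$ is used only to show that convex sublattices are
intervals. The results therefore hold over an infinite alphabet as well,
provided that rules may have infinite components and that statement~3 of
Theorem~\ref{thm:main} is formulated with intervals.

\begin{thebibliography}{8}

\bibitem{Slota2011}
Martin Slota and Jo{\~a}o Leite.
\newblock Back and forth between rules and {SE}-models.
\newblock In {\em Proceedings of LPNMR 2011}. Springer, 2011.
\newblock Extended version: arXiv:1102.5385.

\bibitem{Lifschitz2001}
Vladimir Lifschitz, David Pearce, and Agust{\'i}n Valverde.
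\newblock Strongly equivalent logic programs.
\newblock {\em ACM Transactions on Computational Logic}, 2(4):526--541, 2001.

\bibitem{Turner2003}
Hudson Turner.
\newblock Strong equivalence made easy: nested expressions and weight
  constraints.
\newblock {\em Theory and Practice of Logic Programming}, 3(4--5):609--622,
  2003.

\bibitem{Slota2017}
Martin Slota and Jo{\~a}o Leite.
\newblock Exception-based knowledge updates.
\newblock arXiv:1706.00585, 2017.

\bibitem{Inoue1998}
Katsumi Inoue and Chiaki Sakama.
\newblock Negation as failure in the head.
\newblock {\em Journal of Logic Programming}, 35(1):39--78, 1998.

\bibitem{Inoue2004}
Katsumi Inoue and Chiaki Sakama.
\newblock Equivalence of logic programs under updates.
\newblock In {\em Proceedings of JELIA 2004}, volume 3229 of {\em Lecture Notes
  in Computer Science}, pages 174--186. Springer, 2004.

\bibitem{Cabalar2007}
Pedro Cabalar, David Pearce, and Agust{\'i}n Valverde.
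\newblock Minimal logic programs.
\newblock In {\em Proceedings of ICLP 2007}, volume 4670 of {\em Lecture Notes
  in Computer Science}, pages 104--118. Springer, 2007.

\bibitem{Lin2007}
Fangzhen Lin and Yin Chen.
\newblock Discovering classes of strongly equivalent logic programs.
\newblock {\em Journal of Artificial Intelligence Research}, 28:431--451, 2007.
\newblock arXiv:1110.2738.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\begin{restate}{Lemma}{lem:counter}
  For an \SE-interpretation $\an{I, J}$, being a countermodel of $r$,
  satisfying \eqref{eq:intervals}, and satisfying \textup{(a)--(d)} are
  equivalent.
\end{restate}
\begin{proof}
  By definition, $J$ fails to be a \textsf{C}-model of $r$ iff $J \in L_1(r)
  \cap L_2(r)$, and $I$ fails to be a \textsf{C}-model of $r^J$ iff $J \in
  L_2(r)$ and $I \in L_1(r)$. This gives \eqref{eq:intervals}.

  Since $I \subseteq J$, either alternative in \eqref{eq:intervals} implies
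  (a)--(c). Given (a)--(c), we have $J \in L_2(r)$, while $I \in L_1(r)$ reduces
  to $B_r^+ \subseteq I$ and $J \in L_1(r)$ reduces to $J \cap H_r^+ =
  \emptyset$. So \eqref{eq:intervals} reduces to (d). \qed
\end{proof}

\begin{restate}{Lemma}{lem:compare}
  If $r$ has a countermodel and $s = \synt{\modse{r}}$, then $H_s^+ = H_r^+
  \setminus B_s^-$ and the inclusions \eqref{eq:inclusions} hold.
\end{restate}
\begin{proof}
  Neither side of the equation meets $B_s^-$. So let $p \notin B_s^-$, which
  means that $p \in J$ for some countermodel $\an{I, J}$ of $r$. If $p \in
  H_r^+$, then $p \in H_s^+$, because all countermodels of $r$ satisfy (b). If
  $p \notin H_r^+$, then the \SE-interpretation $\an{I \cup \{p\}, J}$ still
  satisfies (a)--(d) for $r$, so $p \notin H_s^+$.

  By Definition~\ref{def:induced}, the first inclusion follows from (a), the
  second from (c), and the third from (c), (d) and $H_s^+ \subseteq H_r^+$.
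  \qed
\end{proof}

\begin{restate}{Theorem}{thm:main}
  Statements 1, 2 and 3 are equivalent for every $\mcS \subseteq \seint$.
\end{restate}
\begin{proof}
  $2 \Rightarrow 1$. By \eqref{eq:sound}, $\mcS = \modse{\synt{\mcS}}$.

  $1 \Rightarrow 2$. Let $\mcS = \modse{r}$ and $s = \synt{\mcS}$. If $\mcS =
  \seint$, then $s = \varepsilon$ and we are done. Otherwise, take a
  countermodel $\an{I, J}$ of $s$, so that (a)--(d) hold for $s$. By (a), both
  $J$ and $I$ avoid $B_s^-$, so Lemma~\ref{lem:compare} lets us replace $H_s^+$
  by $H_r^+$ in (b) and (d). The three inclusions \eqref{eq:inclusions} then
  give (a), (c) and (d) for $r$, respectively. Thus $\an{I, J} \notin \mcS$.

  $1 \Leftrightarrow 3$. The four components of a rule are arbitrary, so
  $(L_1(r), L_2(r))$ ranges over all pairs of intervals. By
  \eqref{eq:intervals}, it remains to note that the intervals are exactly the
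  convex sublattices. Every interval is a convex sublattice. Conversely, a
  nonempty convex sublattice $L$ is finite, so it contains $\bigcap L$ and
  $\bigcup L$ and equals $[\bigcap L, \bigcup L]$, while the empty one is
  $[\lang, \emptyset]$.

  Nothing changes if sublattices must be nonempty: an empty $L_1$ or $L_2$
  makes the set in statement~3 empty, and so does the choice $L_1 = \{\lang\}$,
  $L_2 = \{\emptyset\}$. \qed
\end{proof}

\begin{restate}{Theorem}{thm:canonical}
  The rules $\synt{\modse{r}}$ and $\can{r}$ coincide for every rule $r$.
\end{restate}
\begin{proof}
  If $H_r^+$ meets $B_r^+$, then $L_1(r)$ is empty. If $B_r^-$ meets $H_r^- \cup
  B_r^+$, then (a) contradicts (c). In either case $r$ has no countermodel, and
  both rules are $\varepsilon$.

  Otherwise, let $s = \synt{\modse{r}}$. The pairs $\an{B_r^+, H_r^- \cup
  B_r^+}$ and $\an{B_r^+, \lang \setminus B_r^-}$ are \SE-interpretations that
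  satisfy (a)--(d) for $r$. By (c) and (a), their second components are the
  least and the greatest that occur in countermodels of $r$. Hence
  \[
    H_s^- \cup B_s^+ = H_r^- \cup B_r^+ , \qquad
    B_s^- = B_r^- , \qquad
    H_s^+ = H_r^+ \setminus B_r^- ,
  \]
  the last equation by Lemma~\ref{lem:compare}. If $H_s^+$ is empty, then
  Definition~\ref{def:induced} gives $H_s^- = \emptyset$, so $B_s^+ = H_r^- \cup
  B_r^+$. If not, then $\lang \setminus B_r^-$ meets $H_s^+$, so the second pair
  forces $B_s^+ \subseteq B_r^+$. With \eqref{eq:inclusions} we get $B_s^+ =
  B_r^+$, and therefore $H_s^- = H_r^- \setminus B_r^+$. In both cases $s =
  \can{r}$. \qed
\end{proof}

\end{document}
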